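\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathsf I_d}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Score}{\mathsf{Score}}

\begin{document}
\begin{center}
\Large\bf Sampling Non-Differentiable Targets\\ with Subpolynomial Dimension Dependence
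\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Posteriors with Lasso, total variation or hinge terms have non-differentiable
log-densities, and the general-purpose samplers known for them use a number of
gradient evaluations that is polynomial in the dimension $d$. For smooth
targets, $d^{o(1)}$ evaluations were recently shown to suffice. We prove that
this does not require differentiability. Let the potential be an $L$-smooth
function plus any number of terms $g_j$, where $g_j$ is $\lambda_j$-Lipschitz
and depends only on an orthogonal projection $P_jx$. Put
$\Lambda=\sqrt L+\|\sum_j\lambda_jP_j\|_{\op}$. If the target satisfies a
log-Sobolev inequality with constant $\alpha$ and
$\kappa=\max\{1,\Lambda^2/\alpha\}$, then it can be sampled from a cold start,
to total variation error $\varepsilon$, with
$\kappa(\kappa d/\varepsilon)^{o(1)}$ gradients of a Gaussian-smoothed reference
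potential. In the convex case with terms of bounded rank, subgradients of the
potential itself suffice. For the usual penalties $\Lambda$ does not grow with
$d$. For example, the posterior of total variation denoising on a graph of
bounded degree can be sampled in time $d^{1+o(1)}$.
\end{abstract}

\section{Introduction}

Much of Bayesian computation consists of \textit{sampling} a distribution
$\pi(x)\propto e^{-U(x)}$ on $\R^d$ from first-order information about $U$.
The standard methods discretize overdamped or underdamped Langevin dynamics, and
their analysis assumes that $\nabla U$ is Lipschitz. Many models violate this
assumption. With sparsity priors, total variation priors, or hinge and quantile
losses, one has
\begin{equation}\label{eq:U}
U=f+g,\qquad g=\sum_jg_j,
\end{equation}
where $f$ is smooth and each $g_j$ is only Lipschitz. There are typically at
least $d$ terms, and the Lipschitz constant of $g$ is of order $\sqrt d$.

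Several families of algorithms address \eqref{eq:U}. One can use subgradients
\cite{DMM}, or replace $g$ by its Moreau--Yosida envelope \cite{DMP,XZ} or by a
Gaussian convolution \cite{CDJB}. The \textit{proximal sampler}
\cite{LST,CCSW} reaches high accuracy at a cost proportional to the squared
Lipschitz constant of $g$ \cite{FYC}, which is of order $d$ here. If all
Gaussian tilts of $e^{-g}$ can be sampled exactly, $\widetilde O(\sqrt d)$
iterations suffice \cite{LC}. \textit{Anchored Langevin dynamics} \cite{GNZZ}
follows the gradient of a smooth reference potential $U_0$ and removes the bias
by a state-dependent speed. Feng, Nguyen and Zhu \cite{FNZ} constructed an
underdamped version with Wasserstein complexity
$\widetilde O(\sqrt d/\varepsilon)$, under a condition that forces
$\|\nabla(U-U_0)\|_\infty=O(d^{-1/2})$. All of these bounds are polynomial in
$d$.

For smooth potentials the picture has recently changed. OpenAI \cite{OAI} showed
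that $d^{o(1)}$ queries suffice when $\Id\preceq\nabla^2U\preceq2\Id$. Guo et
al.\ \cite{GYH} obtained subpolynomial bounds for smooth non-convex potentials,
and Zhou and Suzuki \cite{ZS} proved that $\exp(\Omega(\log^{1/3}d))$ queries
are necessary. These upper bounds do not extend to \eqref{eq:U} by smoothing.
Rounding off $d$ kinks at width $\mu$ changes the target unless $\mu$ is
polynomially small, and the condition number is then polynomially large. It is
therefore natural to ask whether non-differentiable terms force a polynomial
dependence on the dimension.

We show that they do not. The relevant parameter is
\begin{equation}\label{eq:Lambda}
\Lambda:=\sqrt L+\Big\|\sum_j\lambda_jP_j\Big\|_{\op},
\end{equation}
where $L$ is the smoothness of $f$, $\lambda_j$ is the Lipschitz constant of
$g_j$, and $P_j$ projects onto the subspace on which $g_j$ depends. For
$g=\lambda\|\cdot\|_1$ the second term is $\lambda$, while the Lipschitz
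constant is $\lambda\sqrt d$.

Our contributions are the following.
\begin{itemize}
\item We give a sampler for \eqref{eq:U} whose cost is subpolynomial in $d$ and
$1/\varepsilon$ and almost linear in $\Lambda^2/\alpha$
(Theorem~\ref{thm:main}). It needs neither convexity nor a warm start. Apart
from oracle calls, it only draws Gaussian vectors and forms linear combinations.
\item We prove that convolving the \emph{target} with a Gaussian of radius $r$
gives a potential of curvature $O(\Lambda/r)$ (Lemma~\ref{lem:curv}). This is
unbounded as $r\to0$, but small compared with the curvature $r^{-2}$ of the
Gaussian, and we show that this is enough.
\item Near a kink, the fluctuation of the gradient does not decrease with $r$,
so it must be removed at every scale. We do so with a momentum flow
(Proposition~\ref{prop:center}) whose time derivatives are controlled by a short
commutator argument (Lemma~\ref{lem:reg}).
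\item For convex terms, we show that the errors of the algorithm cannot drive it
onto the kinks (Lemma~\ref{lem:terminal}). A subgradient oracle can then replace
the reference potential, and the decomposition \eqref{eq:U} need not be known.
\end{itemize}

We owe the general strategy to \cite{OAI}: compute conditional means only up to
Gaussian noise, center their fluctuation by a measure-preserving flow, and hide
the noise of nested calls in Gaussian seeds. High-order Picard iteration on
smoothed potentials also appears in \cite{CCLZ}. We use the heat-flow transport
of Kim and Milman \cite{KM}, the scale-by-scale Hessian estimates of the
Polchinski equation \cite{BBD}, and moment bounds from the Poincar\'e inequality
in the style of \cite{KS,LL}. We claim no novelty when $g=0$. The proofs below
rely only on standard functional inequalities \cite{BGL} and on one estimate
from \cite{CCSW}, stated in \eqref{eq:forward}.

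\subsection*{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or Hilbert--Schmidt norm, and
$\|X\|_{L_2}=(\E\|X\|^2)^{1/2}$.
\item $\gamma_t=\cN(0,t\Id)$, and $\xi$ denotes a standard Gaussian vector. In
$\cW$, $\TV$ and $\KL$, a random vector stands for its law.
\item A \emph{splitting} of a tensor divides its indices into two nonempty
groups, the inputs and the outputs, and so turns it into a linear map.
$\|B\|_{\rm sp}$ is the largest operator norm of a splitting of $B$.
\item $C$ denotes an absolute constant and $C_n$ a constant depending only on
$n$. Their values may change from line to line.
\end{itemize}

\section{Main Results}

We first state the main theorem. Section~\ref{sec:cont} constructs exact flows,
and Section~\ref{sec:disc} turns them into an algorithm.

\begin{assumption}\label{ass:main}
The potential has the form \eqref{eq:U}, with finitely many terms, and:
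\begin{itemize}
\item[(A)] \emph{Structure}: $\nabla f$ is $L$-Lipschitz. Each $g_j$ is
$\lambda_j$-Lipschitz, and $g_j=g_j\circ P_j$ for a nonzero orthogonal
projection $P_j$.
\item[(B)] \emph{Log-Sobolev inequality}: $\pi\propto e^{-U}$ is a probability
measure, and
$\KL(\rho\|\pi)\le\frac1{2\alpha}\E_\rho\|\nabla\log\frac{d\rho}{d\pi}\|^2$
for all $\rho$.
\end{itemize}
\end{assumption}

Let $\Lambda>0$ be the quantity \eqref{eq:Lambda}, or any upper bound for it,
and let $\kappa:=\max\{1,\Lambda^2/\alpha\}$. For $\varepsilon\in(0,1)$, define
the reference potential
\[
U_0(x):=f(x)+\E\,g(x+\mu\xi),\qquad \mu:=\frac{\varepsilon}{8\Lambda d}.
\]
For the common penalties $\nabla U_0$ has a closed form
\cite[Appendix B]{FNZ}. We consider two oracles.
\begin{itemize}
\item[(a)] The oracle returns $\nabla U_0(x)$. In this case put $\varrho:=1$.
\item[(b)] The functions $f$ and $g_j$ are convex, and the oracle returns a
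subgradient of $U$ at $x$. In this case put
$\varrho:=\max_j\operatorname{rank}P_j$.
\end{itemize}

\begin{theorem}[Subpolynomial complexity]\label{thm:main}
For every $\delta>0$ there is $C_\delta<\infty$ with the following property.
Let Assumption~\ref{ass:main} hold, and suppose we are given one draw from a law
$\rho_0$ with $\KL(\rho_0\|\pi)\le\mathcal D_0$, where $\mathcal D_0\ge1$. In
each of the cases \textup{(a)} and \textup{(b)}, there is an algorithm whose
output $X$ satisfies $\TV(X,\pi)\le\varepsilon$ and which makes at most
\begin{equation}\label{eq:cost}
C_\delta\,\varrho\,\kappa\left(\frac{\kappa d\,\mathcal D_0}{\varepsilon}\right)^{\delta}
\end{equation}
oracle calls in every run. The number of arithmetic operations and scalar
Gaussian draws is at most $d$ times \eqref{eq:cost}. The algorithm depends only
on $(\delta,d,\Lambda,\alpha,\varrho,\mathcal D_0,\varepsilon)$.
\end{theorem}

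\paragraph{Normalization.}
Taking the trace in \eqref{eq:Lambda} gives $\sum_j\lambda_j\le\Lambda d$. By
Cauchy--Schwarz, $\sum_j\lambda_j\|P_jv\|\le\Lambda\sqrt d\,\|v\|$. Thus $g$ is
$\Lambda\sqrt d$-Lipschitz and $|U-U_0|\le\varepsilon/8$. The smoothed terms
still satisfy (A), and their second derivatives in a direction $v$ are at most
$\lambda_j\|P_jv\|^2/\mu$ in absolute value. Hence $\nabla U_0$ is
$(L+\Lambda/\mu)$-Lipschitz.

Rescaling $x$ leaves $\kappa$ unchanged, so from now on $\Lambda=1/6$. Let
$V:=U_0$ in case (a) and $V:=U$ in case (b), and write $g_j$ for the terms of
$V$. Let $\pi_V\propto e^{-V}$, and let $N\ge\max\{2,d/\varepsilon\}$ be a
number to be fixed later. Then $\nabla f$ is $1$-Lipschitz and $g$ is
$\sqrt d$-Lipschitz. In case (a), $\nabla V$ is $N$-Lipschitz. Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
e^{-V}*\gamma_t\ \ge\ e^{-V-2d\sqrt t},\qquad t\le1 .
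\end{equation}
In particular $e^{-V}$ is bounded.

\subsection{Continuous-Time Analysis}\label{sec:cont}

\subsubsection{Curvature of the smoothed target}

Define $W_t:=-\log(e^{-V}*\gamma_t)$ and $W_0:=V$. For $0\le s<t$, let
\[
\rho_{s,t}(dy\,|\,q)\ \propto\ \exp\left(-W_s(y)-\frac{\|y-q\|^2}{2(t-s)}\right)dy .
\]
These are the backward transition kernels of a Brownian motion started from
$\pi_V$. They compose, and $\rho_{s,t}$ maps $\pi_V*\gamma_t$ to
$\pi_V*\gamma_s$. For $Y\sim\rho_{s,t}(\cdot|q)$, differentiating
$e^{-W_t}=e^{-W_s}*\gamma_{t-s}$ gives
\begin{align}
\nabla W_t(q)&=\E\nabla W_s(Y)=\frac{q-\E Y}{t-s},\label{eq:grad}\\
\nabla^2W_t(q)&=\E\nabla^2W_s(Y)-\Cov(\nabla W_s(Y))
=\frac{\Id}{t-s}-\frac{\Cov(Y)}{(t-s)^2}.\label{eq:hess}
\end{align}
When $s=0$, we use the middle expression in \eqref{eq:hess} only if $\nabla V$
is Lipschitz. In case (b) we prove estimates for Gaussian smoothings of $f$ and
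the $g_j$, and then let the width tend to zero. The convergence of the
potentials is uniform, so $W_t$ and its derivatives converge for each $t>0$.

\begin{lemma}[Curvature at every scale]\label{lem:curv}
Let $\bar r:=(8\log_2N+14)^{-1}$. For $0<t\le\bar r^2$ and all $q$,
\[
\|\nabla^2W_t(q)\|_{\op}\le t^{-1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (the average Hessian).}
Let $X\sim\rho_{0,t}(\cdot|q)\propto e^{-\Phi}$, and let $\iota$ be the operator
norm of $\E[\nabla\Phi\nabla\Phi^\top]=\E\nabla^2\Phi$. For a vector $v$ and
$w=P_jv$, integration by parts gives
\[
\big|\E\,v^\top\nabla^2g_j\,v\big|=\big|\E[\partial_wg_j\,\partial_w\Phi]\big|
\le\lambda_j\|P_jv\|^2\sqrt\iota .
\]
Summing over $j$ gives $\|\E\nabla^2V(X)\|_{\op}\le\Lambda^2+\Lambda\sqrt\iota$.
Hence $\iota\le t^{-1}+\Lambda^2+\Lambda\sqrt\iota$. Since $\Lambda=1/6$ and
$t\le1$, this forces $\sqrt\iota\le2t^{-1/2}$, and therefore
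\begin{equation}\label{eq:avg}
\|\E\nabla^2V(X)\|_{\op}\le\tfrac12t^{-1/2}.
\end{equation}
In case (b), $W_t$ is convex by Pr\'ekopa's theorem, so \eqref{eq:hess} and
\eqref{eq:avg} finish the proof.

\textbf{Step 2 (the covariance in case (a)).}
Let $t_i=2^{-i}t$, and let $n\ge0$ be the least integer with
$t_n\le1/(4N^2)$. Then $n\le2\log_2N+3$. We argue by induction on $n$, so the
lemma may be assumed at $t_1,\dots,t_n$.

Run the backward chain from $q$ through the times $t_1,\dots,t_n,0$. By
\eqref{eq:grad}, the gradients of $W$ along the chain form a martingale. The law
$\rho_{t_i,t_{i-1}}$ is $\frac1{2t_i}$-strongly log-concave, and
$\nabla W_{t_i}$ is $t_i^{-1/2}$-Lipschitz. By the Poincar\'e inequality, the
$i$-th martingale increment has covariance at most $2\Id$. In the same way, the
last increment has covariance at most $2t_nN^2\Id\preceq\Id$. Thus
\[
\|\Cov(\nabla V(X))\|_{\op}\le2n+1\le\tfrac12t^{-1/2},
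\]
and we conclude by \eqref{eq:hess} and \eqref{eq:avg}.
\end{proof}

The same scaling holds for higher derivatives, in a norm that does not see the
dimension.

\begin{lemma}[Higher derivatives]\label{lem:high}
For $j\ge2$ and $t\le\bar r^2$, we have
$\|\nabla^jW_t(q)\|_{\rm sp}\le C_j\,t^{-(j-1)/2}$.
\end{lemma}

\begin{proof}
Let $s=t/2$, $Y\sim\rho_{s,t}(\cdot|q)$ and $X=Y/\sqrt s$. By
Lemma~\ref{lem:curv}, $X$ has Poincar\'e constant at most $2$, and
$\phi(x):=\nabla W_s(\sqrt s\,x)$ is $1$-Lipschitz. For $\eta\in\R^d$ put
\[
e_\eta(x):=\frac{e^{\langle\eta,x\rangle}}{\E e^{\langle\eta,X\rangle}},\qquad
m(\eta):=\E[\phi\,e_\eta]=\nabla W_t(q+\sqrt s\,\eta),\qquad
\tilde e_\eta:=(\phi-m(\eta))\,e_\eta .
\]
Let $S_a$ and $\tilde S_a$ be the $a$-th derivatives of $e_\eta$ and
$\tilde e_\eta$ in $\eta$ at $\eta=0$. Except for $S_0=1$, these random tensors
have mean zero. Moreover,
\[
\nabla_xe_\eta=\eta\,e_\eta,\qquad
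\nabla_x\tilde e_\eta=\eta\otimes\tilde e_\eta+e_\eta\nabla\phi .
\]
So $\nabla_xS_a$ is expressed through $S_{a-1}$, and $\nabla_x\tilde S_a$
through $\tilde S_{a-1}$ and $S_a\otimes\nabla\phi$. Since
$\|\nabla\phi\|_{\op}\le1$, the Poincar\'e inequality and induction on $a$ give
\[
\|\langle B,S_a\rangle\|_{L_2}\le C_a\|B\|,\qquad
\|\langle B,\tilde S_a\rangle\|_{L_2}\le C_a\|B\|
\]
for all constant tensors $B$ of the appropriate order. By Cauchy--Schwarz,
$\E[S_a\otimes S_c]$ and $\E[\tilde S_a\otimes S_c]$ have operator norm at most
$C_aC_c$ between the indices of their two factors. Finally,
\[
m(\eta+\eta')-m(\eta)=\frac{\E[\tilde e_\eta\,e_{\eta'}]}{\E[e_\eta\,e_{\eta'}]}.
\]
Apply $\nabla_\eta^a\nabla_{\eta'}^c$ at zero, with $c\ge1$. The left side
becomes $\nabla^{a+c}m(0)$, split into groups of $a+1$ and $c$ indices. The right
side becomes a finite sum of tensor products of the operators just bounded.
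Since $\nabla^{j-1}m(0)=s^{(j-1)/2}\nabla^jW_t(q)$ is symmetric, this covers all
splittings.
\end{proof}

\subsubsection{A momentum flow that makes the error Gaussian}

Fix $q\in\R^d$, an integer $M\ge2$ and a radius
$r\le\min\{\bar r,\frac1{2M}\}$. We relate the scales $r$ and $r/M$. For
$0\le u\le\bar u:=\sqrt{1-M^{-2}}$, let $t_u:=r^2(1-u^2)$ and
\[
H_u^{(j)}(z):=r^{j-1}\nabla^jW_{t_u}(q+ruz),\qquad
b_u:=H_u^{(1)},\qquad H_u:=H_u^{(2)} .
\]
The constant vector $b_0=\nabla W_{r^2}(q)$ is the quantity we want to compute.
By Lemmas~\ref{lem:curv} and~\ref{lem:high},
\begin{equation}\label{eq:H}
\nabla H_u^{(j)}=uH_u^{(j+1)},\qquad \|H_u\|_{\op}\le M,\qquad
\|H_u^{(j)}\|_{\rm sp}\le C_jM^{j-1}\quad(j\ge2).
\end{equation}
Let $\nu_u\propto e^{-\Phi_u}$ with
$\Phi_u(z):=\frac12\|z\|^2+W_{t_u}(q+ruz)$. Then $\nu_0=\gamma_1$, and for
$u>0$ the map $z\mapsto q+ruz$ sends $\nu_u$ to $\rho_{t_u,r^2}(\cdot|q)$. We
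have $\nabla\Phi_u=z+rub_u$ and
$\frac12\Id\preceq\nabla^2\Phi_u\preceq\frac32\Id$. The adjoint of $\nabla$ in
$L^2(\nu_u)$ is $\nabla^*F=-\operatorname{div}F+\langle\nabla\Phi_u,F\rangle$.

Let $T_{u,w}$ be the flow from time $u$ to time $w$ of the equation
$\dot z=-rb_u(z)$. Let $D:=\partial_u-r\langle b_u,\nabla\rangle$ be the
derivative along this flow, and let $J_u$ be the Jacobian matrix of
$T_{u,\bar u}$. Define
\[
K:=\int_0^{\bar u}(J_uH_u)\circ T_{\bar u,u}\,du .
\]

\begin{lemma}[Transport]\label{lem:transport}
The map $T_{u,w}$ sends $\nu_u$ to $\nu_w$. For $j\ge1$,
\begin{equation}\label{eq:DH}
DH_u^{(j)}=\nabla^*H_u^{(j+1)}
+ru\sum_{\emptyset\ne S\subsetneq\{1,\dots,j\}}H_u^{(|S|+1)}\cdot H_u^{(j-|S|+1)},
\end{equation}
where the dot contracts one index and the first factor carries the indices in
$S$. Under $\nu_{\bar u}$,
\begin{equation}\label{eq:stein}
\nabla^*(Kv)=\langle b_{\bar u}-b_0,v\rangle\qquad\text{for every }v\in\R^d.
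\end{equation}
\end{lemma}

\begin{proof}
The heat equation gives $\partial_tW=\frac12(\Delta W-\|\nabla W\|^2)$. Hence
\[
\partial_ue^{-\Phi_u}
=\big(r^2u(\Delta W-\|b_u\|^2)-r\langle z,b_u\rangle\big)e^{-\Phi_u}
=\operatorname{div}\big(rb_ue^{-\Phi_u}\big),
\]
which is the continuity equation of the flow.

On a function of $(t,y)=(t_u,q+ruz)$, the operator $D$ acts as
$-2r^2u\,\partial_t+r\langle z-rub_u,\nabla_y\rangle$. Apply this to
$F=r^{j-1}\nabla^jW$, and use the equation for $W$ differentiated $j$ times. The
result is the sum in \eqref{eq:DH} plus
$-r^2u\,\Delta_yF+r\langle z+rub_u,\nabla_yF\rangle=\nabla^*H_u^{(j+1)}$.

For $j=1$ this says $Db_u=\nabla^*H_u$. Thus, for a test function $\varphi$,
\[
\E_{\nu_{\bar u}}\big[\varphi\,\langle b_{\bar u}-b_0,v\rangle\big]
=\int_0^{\bar u}\E_{\nu_u}\big[(\varphi\circ T_{u,\bar u})\,\nabla^*(H_uv)\big]du
=\E_{\nu_{\bar u}}\langle\nabla\varphi,Kv\rangle ,
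\]
which is \eqref{eq:stein}.
\end{proof}

For $\tau>0$, consider the \emph{centering flow}
\begin{equation}\label{eq:center}
\dot z_s=\tau^{-1}K(z_s)v_s,\qquad
\dot v_s=-\tau^{-1}\big(b_{\bar u}(z_s)-b_0\big).
\end{equation}
The transport part of the dynamics of \cite{FNZ} has the same form, with the
scalar speed $e^{U-U_0}$ in place of the matrix $K$.

\begin{proposition}[Exact centering]\label{prop:center}
The flow \eqref{eq:center} preserves $\nu_{\bar u}\otimes\gamma_1$. If it starts
from this law, then
\[
\int_0^1b_{\bar u}(z_s)\,ds-\tau v_0\ \sim\ \cN(b_0,\tau^2\Id).
\]
\end{proposition}

\begin{proof}
The vector field is smooth and grows at most linearly, so the flow is global. By
\eqref{eq:stein}, $\nabla_z^*(Kv)-\nabla_v^*(b_{\bar u}-b_0)=0$, which is the
invariance. The second equation in \eqref{eq:center} shows that the displayed
vector equals $b_0-\tau v_1$.
\end{proof}

So gradients at scale $r/M$ give the gradient at scale $r$, with an error that
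is exactly Gaussian. To express $K$ through gradients as well, put
\[
R_u:=\frac{T_{u,\bar u}-\mathrm{id}}r,\qquad
E_u:=\frac{J_u-\Id}r\circ T_{\bar u,u}.
\]
Differentiating $DT_{u,\bar u}=0$ in $z$ gives $DJ_u=ruJ_uH_u$, so
$\partial_uE_u=u\,(J_uH_u)\circ T_{\bar u,u}$. Given $(z,v)$, let $x_u(h)$ solve
the Hamiltonian equation
\begin{equation}\label{eq:ham}
x_u''=-x_u-ru\,b_u(x_u),\qquad x_u(0)=T_{\bar u,u}z,\quad x_u'(0)=v ,
\end{equation}
whose flow preserves $\nu_u\otimes\gamma_1$. Then
\begin{equation}\label{eq:K}
\begin{gathered}
K(z)v=\int_0^{\bar u}\log\frac{\bar u}u\;\partial_u^2\big[E_u(z)v\big]\,du,\qquad
E_u(z)v=\partial_hR_u(x_u(h))\big|_{h=0},\\
R_u=-\int_u^{\bar u}b_w\circ T_{u,w}\,dw .
\end{gathered}
\end{equation}
The first identity follows from $K=\int_0^{\bar u}u^{-1}\partial_uE_u\,du$ by
integration by parts.

\subsubsection{Regularity in time}

\begin{lemma}[Time derivatives]\label{lem:reg}
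Let $(z,v)\sim\nu_{\bar u}\otimes\gamma_1$ and $n\ge1$.
\begin{itemize}
\item[(i)] The $n$-th derivatives of $u\mapsto b_u(T_{\bar u,u}z)$ and
$u\mapsto E_u(z)v$ have $L_2$ norm at most $C_nM^{2n}\sqrt d$.
\item[(ii)] The same bound holds for $h\mapsto b_u(x_u(h))$ and
$h\mapsto R_u(x_u(h))$.
\item[(iii)] Along \eqref{eq:center} started at $(z,v)$, the $n$-th derivatives
of $z_s$ and $b_{\bar u}(z_s)$ have $L_2$ norm at most
$C_n(M^3/\tau)^n\sqrt d$.
\end{itemize}
\end{lemma}

\begin{proof}
All fields below are smooth, with derivatives of polynomial growth.

\textbf{Step 1 (Sobolev bounds).}
For a tensor field $F$, let
$\|F\|_{(l)}:=\sum_{i\le l}M^{-i}\|\nabla^iF\|_{L^2(\nu_u)}$. Call a matrix field
$B$ \emph{$\beta$-tame} if
\[
\|\nabla^i(B(z)w)\|\le C_i\,\beta M^i\|w\|\qquad\text{for all }i\ge0,\ z,\ w.
\]
By Leibniz' rule, applying such a field to one index of $F$ multiplies
$\|F\|_{(l)}$ by at most $C_l\beta$. By \eqref{eq:H}, applying any splitting of
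$H_u^{(j)}$ to some indices of $F$ multiplies it by at most $C_{j+l}M^{j-1}$.
Also,
\begin{equation}\label{eq:sob}
\|\nabla F\|_{(l)}+\|\nabla^*F\|_{(l)}\le C_lM\|F\|_{(l+1)} .
\end{equation}
Indeed, the relation $\nabla\nabla^*=\nabla^*\nabla+\nabla^2\Phi_u$ gives
$\|\nabla^*F\|_{L_2}^2\le\|\nabla F\|_{L_2}^2+\frac32\|F\|_{L_2}^2$. This is the
case $l=0$. The same relation gives the general case by induction, because
$\nabla^2\Phi_u$ is $1$-tame. These bounds also hold on $\R^{2d}$ with the
measure $\nu_u\otimes\gamma_1$.

\textbf{Step 2 (proof of (i)).}
A \emph{word} is a composition of the operators $\nabla$, $\nabla^*$, and
multiplication by splittings of $H_u^{(j)}$ with $j\ge2$, each acting on
specified indices. Give these letters the weights $1$, $1$ and $j-1$. By Step 1,
a word of total weight $w$ maps the constant field $\Id$ to a field of $L_2$ norm
at most $C_wM^w\sqrt d$.

We claim that the commutator of $D$ with a letter is a sum of words whose weight
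is larger by at most $2$, with coefficients $1$ or $ru$. Direct computation,
using $D\nabla\Phi_u=ru\,\nabla^*H_u$, gives
\[
[D,\nabla]=ru\,H_u\circ\nabla,\qquad [D,\nabla^*]=ru\,\nabla^*\circ H_u .
\]
The commutator with $H_u^{(j)}$ is multiplication by the right side of
\eqref{eq:DH}. For its first term, with $B=H_u^{(j+1)}$, use
\[
(\nabla^*B)F=\nabla^*(BF)+B\,\nabla F .
\]
Here the extra index of $B$ is an output in $BF$ and an input in $B\nabla F$. In
each product in \eqref{eq:DH}, both factors have a free index. Hence one factor
carries an input while the other carries an output. Regard the contracted index
as an output of the former and an input of the latter. The product is then a
composition of two splittings. This proves the claim.

Since $Db_u=\nabla^*(H_u\Id)$, the field $D^nb_u$ is a sum of words of weight at
most $2n$ applied to $\Id$, with coefficients bounded by $C_n$. Next,
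$D(J_uB)=J_u(ruH_uB+DB)$ for any matrix field $B$. So $D^{n-1}(uJ_uH_u)$ is $J_u$
times such a sum. As $\|J_u\|_{\op}\le e^{rM}\le2$ and $v$ is independent of
$z$, (i) follows.

\textbf{Step 3 (tameness of the flow).}
Let $B$ be the Jacobian matrix of $T=T_{u,w}$, so that
$\partial_wB=-rw(H_w\circ T)B$. By the chain rule, a derivative of order $i$ of
$F\circ T$ is a sum of terms of the following form: a derivative of $F$, with a
map $w'\mapsto\nabla^l(B^\top w')$, $l<i$, applied to each derivative index.
Thus tameness bounds for $B^\top$ below order $i$ give those for $H_w\circ T$ up
to order $i$. Since $rM\le1$, Gr\"onwall's inequality then gives the bounds of
order $i$ for $B$ and $B^\top$.

By induction, $B$ and $B^\top$ are $1$-tame, and composition with $T$ preserves
tameness. Products of tame fields are tame. Therefore $K$, $K^\top$ and
$(J_u-\Id)/r$ are $M$-tame.

\textbf{Step 4 (proof of (ii) and (iii)).}
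By \eqref{eq:stein}, the generator of \eqref{eq:center} is
\[
\mathcal L=\tau^{-1}\big(\nabla_v^*K^\top\nabla_z-\nabla_z^*K\nabla_v\big),
\]
since the mixed second derivatives cancel. The generator of \eqref{eq:ham} has
the same form with $\Id$ in place of $K/\tau$. Each
$F\in\{\mathrm{id},b_u,R_u\}$ has an $M$-tame Jacobian, so
$\|\nabla F\|_{(l)}\le C_lM\sqrt d$. By stationarity, the $L_2$ norm of the
$n$-th time derivative of $F$ is $\|\mathcal L^nF\|_{L_2}$. Step 1 gives the
stated bounds.
\end{proof}

\subsection{Discrete-Time Analysis}\label{sec:disc}

\subsubsection{A finite system for one change of scale}

We discretize all the flows at once.

\begin{proposition}[Finite system]\label{prop:finite}
Let $k\ge3$, let $M$ be large in terms of $k$, and let $r\le\bar r$ and
$M^{12}\le\tau\le1/r$. There are explicit numbers $u_i\in[0,\bar u]$,
$a_i,a_i'\in[0,1]$ and $a_{ij}$, for $i,j\le n\le M^7$, which depend only on
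$(k,M,r,\tau)$, and a set $I$ of $k$ indices with weights $c_i$ depending only
on $k$, such that
\[
\sum_j|a_{ij}|\le\frac{M^{10}}\tau\ \text{ for all }i,\qquad
(u_i,a_i,a_i')=(\bar u,1,0)\ \text{ for }i\in I,
\]
and the following hold for every $q$.
\begin{itemize}
\item[(i)] For all $Z,G\in\R^d$, the system
\begin{equation}\label{eq:system}
z_i=a_iZ+a_i'G+\sum_ja_{ij}\,b_{u_j}(z_j),\qquad i\le n,
\end{equation}
has a unique solution, and each $z_i$ is $2$-Lipschitz in $Z$.
\item[(ii)] If $Z$ and $G$ are independent standard Gaussians, then
$\cW(z_i,\nu_{u_i})\le M^{12-k}\sqrt d$, and
$F(Z,G):=\sum_{i\in I}c_i\,b_{\bar u}(z_i)-\tau G$ satisfies
\[
\cW\big(F(Z,G),\,\cN(b_0,\tau^2\Id)\big)\le M^{12-k}\sqrt d .
\]
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step 1 (interpolation).}
Let $\mathcal S$ consist of $k$ equally spaced points of $[0,1]$, including the
endpoints. Cut $[0,\bar u]$ into $M^3$ equal cells, and let $\mathcal G$ consist
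of a scaled copy of $\mathcal S$ in each cell.

Suppose an $L_2$-valued curve has $k$-th derivative at most $B$ on an interval
of length $\ell$. Its Lagrange interpolant at $k$ equally spaced points
approximates its $i$-th derivative to within $C_kB\ell^{k-i}$. That derivative
is a linear combination of the values at the points, with absolute coefficient
sum at most $C_k\ell^{-i}$.

We interpolate in $u$ cell by cell on $\mathcal G$, in $h$ on
$M^{-3}\mathcal S$, and in $s$ on $\mathcal S$. By Lemma~\ref{lem:reg}, the error
in an $i$-th derivative, $i\le2$, is at most $C_kM^{3i-k}\sqrt d$ in each case.

\textbf{Step 2 (the nodes).}
Let $(\bar z_s,\bar v_s)$ solve \eqref{eq:center} from $(T_{0,\bar u}Z,G)$. Let
$x_{s,u}(h)$ solve \eqref{eq:ham} with $(z,v)=(\bar z_s,\bar v_s)$. For
$u,w\in\mathcal G$, $s\in\mathcal S$ and $h\in M^{-3}\mathcal S$, the \emph{exact
nodes} $z_i^*$ are
\[
T_{0,w}Z,\qquad \bar z_s,\qquad T_{\bar u,w}\bar z_s,\qquad
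x_{s,u}(h),\qquad T_{u,w}x_{s,u}(h),
\]
with levels $u_i$ equal to $w,\bar u,w,u,w$ respectively. There are at most
$C_kM^6$ of them, and $z_i^*\sim\nu_{u_i}$. Let $I$ index the nodes $\bar z_s$,
and let $c_i$ be the quadrature weights of $\mathcal S$. The nodes satisfy
\begin{gather*}
T_{u,w}x=x-r\int_u^wb_{w'}(T_{u,w'}x)\,dw',\\
\bar z_s=T_{0,\bar u}Z+\frac1\tau\int_0^sK(\bar z_{s'})\bar v_{s'}\,ds',\qquad
\bar v_s=G-\frac1\tau\int_0^s\big(b_{\bar u}(\bar z_{s'})-b_0\big)ds',\\
x_{s,u}(h)=\cos h\;T_{\bar u,u}\bar z_s+\sin h\;\bar v_s
-ru\int_0^h\sin(h-h')\,b_u(x_{s,u}(h'))\,dh' .
\end{gather*}
Note that $b_0$ is the value of $b$ at the node $Z$, which has level $0$.

In these integrals, replace the curves $b$ and $K\bar v$ by their interpolants.
Then replace $K(\bar z_s)\bar v_s$, for $s\in\mathcal S$, using the three
identities \eqref{eq:K}, again with interpolants. Every trajectory involved has
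the law required in Lemma~\ref{lem:reg}. The two derivatives in $u$ and the one
in $h$ cost a factor $C_kM^9$ in the coefficients and in the errors.

After substitution, the exact nodes satisfy a system \eqref{eq:system} up to
residuals of $L_2$ norm at most $C_kM^{9-k}\sqrt d$. In it,
$(a_i,a_i')$ is $(1,0)$ or $(\cos h,\sin h)$, and
$\sum_j|a_{ij}|\le C_k(r+M^9/\tau)\le M^{10}/\tau$.

\textbf{Step 3 (stability).}
Each $b_u$ is $M$-Lipschitz. So the right side of \eqref{eq:system} is a
contraction with factor $M^{11}/\tau\le\frac12$, both for $\max_i\|z_i\|$ and for
$\max_i\|z_i\|_{L_2}$. This gives (i), and also
$\|z_i-z_i^*\|_{L_2}\le C_kM^{9-k}\sqrt d$. Consequently $F(Z,G)$ is within
$C_kM^{10-k}\sqrt d$ in $L_2$ of $\int_0^1b_{\bar u}(\bar z_s)\,ds-\tau G$.
Proposition~\ref{prop:center} completes the proof of (ii).
\end{proof}

At the finest scale the algorithm calls the oracle. The resulting error is
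measured by a function $\Psi$. In case (b), $\Psi(r,q)^2$ should be thought of as
the number of kinks within distance $r$ of $q$. The next lemma is proved in
Appendix~\ref{app}.

\begin{lemma}[The finest scale]\label{lem:terminal}
There is a function $\Psi$ with $0\le\Psi\le2N\sqrt d$ such that, for
$0<r'<r\le\bar r$ and $L_r:=C\sqrt{\varrho+\log(d/r)}$:
\begin{itemize}
\item[(i)] $\E\Psi(r',Y)^2\le2(r'/r)\,\Psi(r,q)^2$ for
$Y\sim\rho_{r'^2,r^2}(\cdot|q)$.
\item[(ii)] $\Psi(r,\cdot)$ is $(L_r/r)$-Lipschitz.
\item[(iii)] Let $\Gamma\ge\|\nabla W_{r^2}(q)\|+\sqrt d$. If
$\cW(q',\cN(q,\frac{r^2}2\Id))\le r\eta$ with $\eta\le\Gamma$, and $\xi$ is
independent of $q'$, then
\[
\big\|\nabla V\big(q'+\tfrac r{\sqrt2}\xi\big)-\nabla W_{r^2}(q)\big\|_{L_2}
\le C\big(\Psi(r,q)+L_r(\eta+r\Gamma)+\sqrt{rd}\;\Gamma\big).
\]
\end{itemize}
\end{lemma}

\subsubsection{Standing constants and the algorithm}

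Fix an integer $A\ge\max\{1000,500/\delta\}$. Let
$N:=N_0\,\kappa d\,\mathcal D_0/\varepsilon$, where $N_0$ is large in terms of
$A$, and set
\[
M:=\lceil N^{1/A^3}\rceil,\qquad \theta:=M^{-A^2},\qquad p_*:=8A,\qquad k:=30A^3,
\]
\[
\tau_p:=\sqrt\varrho\;\theta^{-1}M^{(2p_*+12)p},\qquad r_0:=1/\tau_{p_*}.
\]
Then $\theta^{p_*}=M^{-8A^3}\le N^{-8}$, $r_0\le\bar r$, and
$r_0^{-2}\le C_A\,\varrho N^{450/A}$. By the choice of $N_0$, each of the
constants below that depends only on $A$ is less than $M$.

The points at which gradients are needed are themselves known only up to
Gaussian noise. Let $1\le p\le p_*$ and
$\Gamma\ge\|\nabla W_{r^2}(q)\|+M\sqrt d$. A \emph{source of order $p$ and size
$\Gamma$ for $(r,q)$} is a list $\mathsf Q=(\mathsf Q_1,\dots,\mathsf Q_p)$ of
randomized procedures, which use fresh randomness in each run, together with
known noise levels $\sigma_m$, such that for $m\le p$
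\begin{equation}\label{eq:source}
\sigma_m\le M^{-2p},\qquad
\cW\big(\mathsf Q_m,\cN(q,\sigma_m^2r^2\Id)\big)
\le M^{-2p}\,\frac{r\theta^m\Gamma}{\sqrt\varrho}.
\end{equation}
An initial segment of a source is a source of lower order. The algorithm knows
neither $q$ nor $\Gamma$.

For $0\le p\le p_*$ and $0\le\ell\le k$, the procedure
$\Score_{p,\ell}(r,\mathsf Q)$ estimates $\nabla W_{r^2}(q)$ as follows.
\begin{enumerate}
\item If $p=0$, return $0$.
\item Otherwise, if $\ell=0$, return the oracle's answer at
$\mathsf Q_p+r(1-\sigma_p^2)^{1/2}\xi$.
\item Otherwise, draw and store
$\hat q:=\mathsf Q_p+r(\bar u^2-\sigma_p^2)^{1/2}\xi$ and $G\sim\gamma_1$. Take
the coefficients of Proposition~\ref{prop:finite} with $\tau=\tau_p$. Put
$r_i:=r(1-u_i^2)^{1/2}\in[r/M,r]$ and $\zeta_i:=1-a_iu_i/\bar u\in[0,1]$. For
$i\le n$ and $1\le m\le p$, define the procedure
\begin{equation}\label{eq:Y}
\mathsf Y_{i,m}:=\zeta_i\mathsf Q_m+(1-\zeta_i)\hat q+ru_ia_i'G
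+ru_i\sum_ja_{ij}\,\Score_{m-1,k}(r_j,\mathsf Y_j).
\end{equation}
Return
\[
\sum_{i\in I}c_i\,\Score_{p,\ell-1}(r/M,\mathsf Y_i)-\tau_pG .
\]
\end{enumerate}
In \eqref{eq:Y}, all runs are independent given the stored vectors, and
$\Score_{m-1,k}$ uses only $\mathsf Y_{j,1},\dots,\mathsf Y_{j,m-1}$. The
procedure $\mathsf Q_m$ is not run when $\zeta_i=0$, which is the case for
$i\in I$.

The noise level of the output is defined by
$\varsigma_{0,\ell}=\varsigma_{p,0}=0$ and
$\varsigma_{p,\ell}^2=\tau_p^2+\varsigma_{p,\ell-1}^2\sum_{i\in I}c_i^2$. Thus
$\varsigma_{p,\ell}\le M\tau_p$. The procedure $\mathsf Y_{i,m}$ is assigned the
noise level
\[
\frac r{r_i}\Big(\zeta_i^2\sigma_m^2+u_i^2\varsigma_{m-1,k}^2\sum_ja_{ij}^2\Big)^{1/2}.
\]

\begin{lemma}[Cost]\label{lem:cost}
Start from a source that returns a stored point. A run of $\Score_{p_*,k}$, or
of one of the procedures $\mathsf Y_{i,p_*}$ it defines, involves at most
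$M^{8(p_*+1)}$ procedure calls. If the initial radius is $r$, every radius that
occurs is at least $rM^{-(k+1)(p_*+1)}$.
\end{lemma}

\begin{proof}
Say that $\Score_{m,\ell}$ and $\mathsf Y_{i,m}$ have order $m$. A call of
$\Score_{m,k}$ leads to at most $k^{k+1}$ calls of $\Score$ of the same order,
and each of them runs its source once, at order $m$.

Such a run may run the parent source through the term $\zeta_i\mathsf Q_m$, and
so on. A source with $\zeta_i\ne0$ is only passed to calls of strictly lower
order than the call that created it. So this chain has length at most $p_*+2$.
Each of its members starts at most $M^7$ calls of $\Score_{m-1,k}$.

The number of calls therefore grows by a factor of at most $C_AM^7\le M^8$ per
order. The radius decreases by a factor of at most $M^{k+1}$ per order.
\end{proof}

We will only start from radii in $[N^{-3},r_0]$. All radii that occur are then
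at least $N^{-C_A}$, so $L_r\le M\sqrt\varrho$ for all of them. We use this
without further mention.

\subsubsection{Non-asymptotic error bounds}

\begin{proposition}[Error of the recursion]\label{prop:error}
There is $B$, depending only on $A$, with the following property. Let
$\mathsf Q$ be a source of order $p$ and size $\Gamma$ for $(r,q)$, with
$r\le r_0M^{\ell-k}$. Then
\begin{equation}\label{eq:error}
\cW\Big(\Score_{p,\ell}(r,\mathsf Q),\,
\cN\big(\nabla W_{r^2}(q),\varsigma_{p,\ell}^2\Id\big)\Big)
\le B^{\ell+1}\big(\theta^p\Gamma+M^{-\ell/2}\Psi(r,q)\big).
\end{equation}
For $\ell=k$, the right side is at most $M\theta^p\Gamma$.
\end{proposition}

\begin{proof}
The last sentence holds because $\Psi\le N\Gamma$, $NM^{-k/2}\le\theta^{p_*}$
and $2B^{k+1}\le M$. We prove \eqref{eq:error} by induction on $p$ and, for fixed
$p$, on $\ell$. For $p=0$ no source is needed and the error is at most $\Gamma$.

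Let $p\ge1$ and $\ell=0$. The query point has a density, so the oracle returns
$\nabla V$ almost surely. Lemma~\ref{lem:terminal}(iii) applies with
$\eta=M^{-2}\theta^p\Gamma/\sqrt\varrho$. Since $r\le M^{-k}$, it gives the bound
$C(\Psi(r,q)+\theta^p\Gamma)$. Now let $p,\ell\ge1$.

\textbf{Step 1 (the implicit seed).}
Put $Z:=(\hat q-q)/(r\bar u)$. It is independent of $G$, and by
\eqref{eq:source},
\begin{equation}\label{eq:Z}
\cW(Z,\gamma_1)\le2M^{-2}\theta^p\Gamma/\sqrt\varrho .
\end{equation}
Let $(z_i)$ solve \eqref{eq:system}, and put $y_i:=q+ru_iz_i$. Then
$b_{u_i}(z_i)=\nabla W_{r_i^2}(y_i)$, and
\begin{equation}\label{eq:y}
y_i=\zeta_iq+(1-\zeta_i)\hat q+ru_ia_i'G+ru_i\sum_ja_{ij}\nabla W_{r_j^2}(y_j).
\end{equation}

By \eqref{eq:grad}, under $\nu_u$ the field $b_u$ has mean $b_0$ and the
position has mean $-rub_0$. The covariance of $\nu_u$ is at most $2\Id$. Since
$b_u$ is $M$-Lipschitz, it follows that $\|b_u(z)\|\le2\Gamma+M\|z\|$. With
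\eqref{eq:system}, this gives
$\max_i\|b_{u_i}(z_i)\|\le4\Gamma+2M(\|Z\|+\|G\|)$. Hence
\[
\Gamma':=\Gamma+\max_i\|b_{u_i}(z_i)\|\qquad\text{satisfies}\qquad
\|\Gamma'\|_{L_2}\le11\,\Gamma .
\]

\textbf{Step 2 (the new sources).}
Condition on $(\hat q,G)$, so that the $y_i$ and $\Gamma'$ are fixed. We claim
that $\mathsf Y_{i,m}$ satisfies \eqref{eq:source} for $(r_i,y_i)$ and
$\Gamma'$, with the factor $M^{-2p}$ replaced by $(\zeta_iM+1)M^{-2p}$.

We use induction on $m$. The new factor is at most $M^{-2(p-1)}$, so
$(\mathsf Y_{j,1},\dots,\mathsf Y_{j,m-1})$ is a source of order $m-1$. By the
induction on $p$, each $\Score_{m-1,k}$ in \eqref{eq:Y} has error at most
$M\theta^{m-1}\Gamma'$. Compare \eqref{eq:Y} with \eqref{eq:y}. The error of
$\mathsf Y_{i,m}$ is at most
\[
\zeta_iM^{-2p}\frac{r\theta^m\Gamma}{\sqrt\varrho}
+\frac{rM^{11}}{\tau_p}\theta^{m-1}\Gamma'
\le(\zeta_iM+1)M^{-2p}\,\frac{r_i\theta^m\Gamma'}{\sqrt\varrho}.
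\]
Its noise level is at most
$M(\zeta_iM^{-2p}+M^{11}\tau_{p-1}/\tau_p)\le(\zeta_iM+1)M^{-2p}$. This proves
the claim. In particular, for $i\in I$, $\mathsf Y_i$ is a source of the full
order $p$ for $(r/M,y_i)$.

\textbf{Step 3 (the new centers avoid the kinks).}
Let $i\in I$. By \eqref{eq:Z} and Proposition~\ref{prop:finite},
\begin{equation}\label{eq:ylaw}
\cW\big(y_i,\rho_{r^2/M^2,\,r^2}(\cdot|q)\big)
\le r\Big(\frac{4\theta^p\Gamma}{M^2\sqrt\varrho}+M^{12-k}\sqrt d\Big)
\le\frac{5r\theta^p\Gamma}{M^2\sqrt\varrho}.
\end{equation}
The function $\Psi(r/M,\cdot)$ is $(M^2\sqrt\varrho/r)$-Lipschitz. So
Lemma~\ref{lem:terminal}(i) gives
\[
\|\Psi(r/M,y_i)\|_{L_2}\le\sqrt2\,M^{-1/2}\Psi(r,q)+5\theta^p\Gamma .
\]

\textbf{Step 4 (conclusion).}
Apply \eqref{eq:error} with $\ell-1$, conditionally on $(\hat q,G)$, and then
average. By Steps 1--3, the output is within
\[
C_kB^{\ell}\big(\theta^p\Gamma+M^{-\ell/2}\Psi(r,q)\big)
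\]
in $\cW$ of $F(Z,G)$ plus an independent Gaussian of variance
$\varsigma_{p,\ell-1}^2\sum_ic_i^2$. The map $F$ is $C_kM$-Lipschitz in $Z$. By
\eqref{eq:Z} and Proposition~\ref{prop:finite}(ii), $F(Z,G)$ is within
$C_k\theta^p\Gamma$ of $\cN(b_0,\tau_p^2\Id)$. This proves \eqref{eq:error} if
$B$ is large in terms of $k$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: one transition.}
Let $t=r^2\in[N^{-6},r_0^2]$ and $s\in\{t,t/2\}$. Let $\mathsf B_{t,s}$ be the
kernel that applies $\rho_{t/M^2,t}$ and then adds a Gaussian of variance
$s-t/M^2$. It maps $\pi_V*\gamma_t$ to $\pi_V*\gamma_s$.

To implement it at a known point $q$, use the source $\mathsf Q_m\equiv q$, with
$\Gamma=\|\nabla W_t(q)\|+M\sqrt d$. Draw $(\hat q,G)$ as in $\Score_{p_*,k}$,
and run $\mathsf Y_{i,p_*}$ for one $i\in I$. By Step 2 of the last proof and
\eqref{eq:ylaw}, the result is within $Cr\theta^{p_*}\Gamma$ in $\cW$ of
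$\rho_{t/M^2,t}(\cdot|q)*\gamma_{s'}$, for a known $s'\le t/M^2$.

Add a Gaussian with the remaining variance $s-t/M^2-s'$, which is at least
$t/4$. Since $\TV(\rho*\gamma_a,\rho'*\gamma_a)\le\cW(\rho,\rho')/\sqrt a$, we
have implemented $\mathsf B_{t,s}(\cdot|q)$ with total variation error at most
\begin{equation}\label{eq:onestep}
CN^{-8}\big(\|\nabla W_t(q)\|+M\sqrt d\big).
\end{equation}

\textbf{Step 2: the ideal chain.}
Let $t_0:=r_0^2$. Start from $\rho_0*\gamma_{t_0}$ and apply
$\mathsf B_{t_0,t_0}$ a total of $\lceil C\kappa t_0^{-1}\log N\rceil$ times.
Then apply $\mathsf B_{t,t/2}$ for $t=t_0,t_0/2,\dots$, until the variance is at
most $N^{-6}$. Return the last point.

We use the following estimate from the analysis of the proximal sampler
\cite{CCSW}. If $\nu$ satisfies a log-Sobolev inequality with constant
$\alpha'$, then
\begin{equation}\label{eq:forward}
\KL(\rho*\gamma_a\,\|\,\nu*\gamma_a)\le\frac{\KL(\rho\|\nu)}{1+\alpha'a}.
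\end{equation}
By the Holley--Stroock lemma and stability under convolution,
$\nu=\pi_V*\gamma_{t_0/M^2}$ has $1/\alpha'\le2/\alpha+1\le73\kappa$. Together
with data processing, \eqref{eq:forward} shows that $\mathsf B_{t_0,t_0}$ divides
the relative entropy to $\pi_V*\gamma_{t_0}$ by at least $1+t_0/(146\kappa)$. The
later steps do not increase the relative entropy.

The relative entropy starts below $\mathcal D_0+1\le N$, so it ends below
$\varepsilon^2/8$. By Pinsker's inequality, the output is within
$\varepsilon/4$ of $\pi_V*\gamma_t$ for some $t\le N^{-6}$. By
\eqref{eq:jensen}, $\TV(\pi_V*\gamma_t,\pi_V)\le2d\sqrt t\le\varepsilon/4$.
Also $\TV(\pi_V,\pi)\le\varepsilon/4$, because $|U-V|\le\varepsilon/8$.

\textbf{Step 3: the implementation error.}
If $Y=X+\sqrt t\,\xi$ with $X\sim\pi_V$, then
$\sqrt t\,\nabla W_t(Y)=\E[\xi|Y]$ by \eqref{eq:grad}. Hence
$\E\exp(\frac t4\|\nabla W_t(Y)\|^2)\le2^{d/2}$. By the variational formula for
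relative entropy, the input $q$ of each step of the ideal chain satisfies
\[
\E\|\nabla W_t(q)\|^2\le\frac4t(N+d)\le8N^7 .
\]
So the mean of \eqref{eq:onestep} along the ideal chain is at most $CN^{-4}$.
The number of steps is at most $C_A\varrho\kappa N^{451/A}\le N^{5/2}$. Summing
the errors, the implemented and ideal outputs are within
$CN^{-3/2}\le\varepsilon/4$ in total variation. With Step 2, this gives
$\TV(X,\pi)\le\varepsilon$.

\textbf{Step 4: the cost.}
By Lemma~\ref{lem:cost}, each step makes at most $M^{64A+8}$ procedure calls.
Each call uses at most one oracle query and $O(M^{21}d)$ operations, including
the computation of its coefficients. Since $M^{64A+29}\le C_AN^{1/A}$, the total
is at most $C_A\varrho\kappa N^{452/A}$ queries and $d$ times as many operations.
As $452/A\le\delta$, this is \eqref{eq:cost}. \hfill$\qed$

\begin{remark}[Other reference potentials]
Case \textup{(a)} uses three facts about $U_0$: its terms satisfy
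Assumption~\ref{ass:main}\textup{(A)} and have Lipschitz gradients,
$|U-U_0|\le\varepsilon/8$, and $\nabla U_0$ is $N$-Lipschitz. Any termwise
smoothing with these properties and polynomial smoothness, such as Huber
smoothing, can be used after enlarging $N$.
\end{remark}

\section{Examples}

For strongly convex potentials, any reasonable starting point will do.

\begin{corollary}[Cold start]\label{cor:cold}
Let Assumption~\ref{ass:main}\textup{(A)} hold, let $U$ be $\alpha$-strongly
convex, and let $x_0\in\R^d$. Then Theorem~\ref{thm:main} applies with
$\rho_0=\cN(x_0,\Lambda^{-2}\Id)$ and
\[
\mathcal D_0=U(x_0)-\min U+d+\tfrac d2\log\kappa .
\]
\end{corollary}

\begin{proof}
Strong convexity implies (B), and it gives
$\log\int e^{-U}\le-\min U+\frac d2\log\frac{2\pi}\alpha$. Since $L\le\Lambda^2$
and $g$ is $\Lambda\sqrt d$-Lipschitz, $\E_{\rho_0}U\le U(x_0)+\frac32d$. The
entropy of $\rho_0$ is $\frac d2\log(2\pi e/\Lambda^2)$. Adding the first two
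bounds and subtracting the entropy proves the claim.
\end{proof}

The table gives the parameters of some common models.

\begin{center}
\begin{tabular}{lll}
\toprule
$g(x)$ & bound on $\|\sum_j\lambda_jP_j\|_{\op}$ & rank of the terms\\
\midrule
Lasso, SCAD, MCP or capped $\ell_1$, slope $\lambda$ & $\lambda$ & $1$\\
$\lambda\sum_S\|x_S\|$, each coordinate in $\le m$ groups & $m\lambda$ & group size\\
$\lambda\sum_{i\sim j}|x_i-x_j|$, maximum degree $m$ & $\sqrt2\,m\lambda$ & $1$\\
$\sum_j\phi_j((\mathsf Ax)_j)$, $\phi_j$ $\lambda$-Lipschitz, unit rows
& $\lambda\|\mathsf A\|_{\op}^2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In the third row, $\sum_j\lambda_jP_j$ is $\lambda/\sqrt2$ times the graph
Laplacian. The last row includes hinge, absolute and quantile losses. Case (a)
covers every row, and case (b) covers the convex models.

\begin{corollary}[Total variation denoising]
Fix $\lambda$ and $m$. For every graph on $d$ vertices with maximum degree $m$,
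and every $y\in\R^d$, the density proportional to
\[
\exp\Big(-\tfrac12\|x-y\|^2-\lambda\sum_{i\sim j}|x_i-x_j|\Big)
\]
can be sampled to total variation error $\varepsilon$ in
$d\,(d/\varepsilon)^{o(1)}$ operations.
\end{corollary}

\begin{proof}
Use case (b) and Corollary~\ref{cor:cold} with $x_0=y$. Here $\alpha=\varrho=1$
and $\Lambda=1+\sqrt2\,m\lambda$. Since $g$ is $\Lambda\sqrt d$-Lipschitz,
$U(y)-\min U\le\Lambda^2d/2$. A subgradient costs $O(md)$ operations.
\end{proof}

\begin{remark}[Comparison with earlier bounds]
Suppose that $\Lambda$ and $1/\alpha$ are bounded. For the convex models above,
the bound of \cite{FYC} is $\widetilde O(d)$. The bound of \cite{LC} is
$\widetilde O(\sqrt d)$ when its sampling oracle for $g$ is available, as for the
Lasso. The rate $\widetilde O(\sqrt d/\varepsilon)$ of \cite{FNZ} needs the
mismatch condition recalled in the introduction. Theorem~\ref{thm:main} gives
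$(d/\varepsilon)^{o(1)}$. This cannot be improved to a polylogarithmic bound in
$d$, already when $g=0$ \cite{ZS}.
\end{remark}

\section{Conclusion}

For sums of Lipschitz terms, the cost of sampling is controlled by the operator
norm in \eqref{eq:Lambda}, and the exponent of the dimension is zero, as it is
for smooth potentials. Smoothing the target lowers its curvature at every scale,
and a momentum flow turns the remaining fluctuation of the gradient into Gaussian
noise.

The result has limits. The constant $C_\delta$ is very large, and we make no
claim of practical efficiency. The dependence on $\kappa$ is almost linear, while
for log-concave targets the lower bound of \cite{CDLLN} is of order
$\sqrt\kappa$. Hard constraints, for which Lemma~\ref{lem:curv} fails, and
heavy-tailed targets, for which Assumption~\ref{ass:main}(B) fails, are not
covered.

\appendix

\section{Proof of Lemma~\ref{lem:terminal}}\label{app}

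Define
\[
\Psi(r,q)^2:=\begin{cases}
2rdN^2&\text{in case (a)},\\
6r\big(\Delta W_{r^2}(q)+d\big)&\text{in case (b)}.
\end{cases}
\]
By Lemma~\ref{lem:curv}, $\Psi\le2N\sqrt d$. Let $X\sim\rho_{0,r^2}(\cdot|q)$. By
\eqref{eq:hess} and Lemma~\ref{lem:curv}, $\Cov(X)\preceq2r^2\Id$. We will use
the bound
\begin{equation}\label{eq:fluct}
\|\nabla V(X)-\nabla W_{r^2}(q)\|_{L_2}\le\min\{\Psi(r,q),\,C\sqrt d\}.
\end{equation}
The bound $C\sqrt d$ holds because $\nabla f$ is $1$-Lipschitz and
$\|\nabla g\|\le\sqrt d$. In case (a), the bound $\Psi$ holds because $\nabla V$
is $N$-Lipschitz, and (i) and (ii) are immediate.

Steps 1 and 2 treat case (b). There we may assume that $f$ and the $g_j$ are
smooth. The conclusions pass to the limit, by Fatou's lemma in the case of (i)
and \eqref{eq:fluct}.

\textbf{Step 1 (proof of (i) and \eqref{eq:fluct}).}
Run the backward chain $(Y_i)$ from $q$ through the times $t_i=2^{-i}r^2$. The
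$i$-th kernel has Poincar\'e constant at most $t_i$, and
$0\preceq\nabla^2W_{t_i}\preceq t_i^{-1/2}\Id$. By \eqref{eq:hess},
$\E\Delta W_{t_i}(Y_i)\le\E\Delta V(X)$. Summing the variances of the martingale
increments,
\[
\tr\Cov(\nabla V(X))\le\sum_{i\ge1}t_i\,\E\|\nabla^2W_{t_i}(Y_i)\|^2
\le\sum_{i\ge1}\sqrt{t_i}\;\E\Delta V(X)\le3r\,\E\Delta V(X).
\]
Since $3r\le\frac12$, \eqref{eq:hess} now gives
\begin{equation}\label{eq:lap}
\E\Delta V(X)\le2\,\Delta W_{r^2}(q),
\end{equation}
and \eqref{eq:fluct} follows. For (i), combine
$\E\Delta W_{r'^2}(Y)\le\E\Delta V(X)$ with \eqref{eq:lap}.

\textbf{Step 2 (proof of (ii)).}
Put
\[
x:=\frac{X-\E X}r,\qquad \beta:=r\big(\nabla V(X)-\E\nabla V(X)\big),\qquad
S:=r^2\nabla^2V(X).
\]
The potential of $x$ has gradient $x+\beta$ and Hessian $\Id+S$. Let $v$ be a
unit vector and $\phi:=\langle v,\beta\rangle$. Differentiating the last
expression in \eqref{eq:hess} gives
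$r^3\partial_v\Delta W_{r^2}(q)=-\E[\langle v,x\rangle\|x\|^2]$. Integration by
parts gives
\[
\E\big[\langle v,x+\beta\rangle\|x\|^2\big]=0,\qquad
\E\big[\langle x+\beta,x\rangle\,\phi\big]=\E\langle x,Sv\rangle .
\]
Therefore
\[
r^3\partial_v\Delta W_{r^2}(q)=\E\langle x,Sv\rangle-\Cov(\phi,\langle\beta,x\rangle).
\]
By \eqref{eq:avg}, $\E\,v^\top Sv\le r$. The Brascamp--Lieb inequality
$\Var F\le\E\langle\nabla F,(\Id+S)^{-1}\nabla F\rangle$ gives
\[
\Var\phi\le r,\qquad \E\|\beta\|^2\le\E\tr S,\qquad
\Var\langle\beta,x\rangle\le2\,\E\,x^\top Sx+2\,\E\tr S .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:dlap}
r^3\|\nabla\Delta W_{r^2}(q)\|\le3\sqrt r\,\big(\E\,x^\top Sx+\E\tr S\big)^{1/2}.
\end{equation}

To bound $\E\,x^\top Sx$, let $\tilde g_j(x):=g_j(\E X+rx)$,
$R:=C(\varrho+\log(d/r))$ and $\chi_j:=(\|P_jx\|^2-R)_+$. By convexity,
\[
x^\top Sx\le r^2\|x\|^2+R\tr S+\sum_j\chi_j\,\Delta\tilde g_j .
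\]
We have $\E\|x+\beta\|^2=d+\E\tr S\le2d$. Integration by parts therefore gives
\[
\E[\chi_j\Delta\tilde g_j]
=\E\big\langle\nabla\tilde g_j,\ \chi_j(x+\beta)-\nabla\chi_j\big\rangle
\le r\lambda_j\big(\sqrt{2d}\,\|\chi_j\|_{L_2}+\|\nabla\chi_j\|_{L_2}\big).
\]
The vector $x$ is centered and $1$-strongly log-concave, so
$\mathbb P(\|P_jx\|\ge\sqrt\varrho+a)\le e^{-a^2/2}$. If the constant in $R$ is
large, the last bracket is at most $r$. Using $\sum_j\lambda_j\le d$ and
\eqref{eq:lap}, we obtain
\[
\E\,x^\top Sx+\E\tr S\le CRr^2\big(\Delta W_{r^2}(q)+d\big).
\]
Inserting this in \eqref{eq:dlap} gives $\|\nabla_q\Psi(r,q)\|\le C\sqrt R/r$,
which is (ii).

\textbf{Step 3 (proof of (iii), in both cases).}
Let $s=r^2/2$ and $s'\in\{0,s\}$. The Gaussian log-Sobolev inequality,
\eqref{eq:grad} and \eqref{eq:fluct} give, for every $y$,
\begin{equation}\label{eq:near}
\KL\big(\rho_{s',s'+s}(\cdot|y)\,\big\|\,\cN(y,s\Id)\big)
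\le\frac s2\big(\|\nabla W_{s'+s}(y)\|^2+Cd\big).
\end{equation}
By Talagrand's inequality and \eqref{eq:near} with $s'=s$, we can couple $q'$
with $Y\sim\rho_{s,2s}(\cdot|q)$ so that
$\|q'-Y\|_{L_2}\le r(\eta+Cr\Gamma)$.

By \eqref{eq:grad} and Jensen's inequality,
$\|\nabla W_s(Y)-\nabla W_{r^2}(q)\|_{L_2}$ obeys the bound in
\eqref{eq:fluct}. Since $\nabla W_s$ is $(\sqrt2/r)$-Lipschitz,
\[
\|\nabla W_s(q')-\nabla W_{r^2}(q)\|_{L_2}\le\Psi(r,q)+C(\eta+r\Gamma),\qquad
\|\nabla W_s(q')\|_{L_2}\le C\Gamma .
\]
Given $q'$, draw $X'\sim\rho_{0,s}(\cdot|q')$. By \eqref{eq:fluct}, (i) and
(ii),
\[
\|\nabla V(X')-\nabla W_s(q')\|_{L_2}\le\|\Psi(\sqrt s,q')\|_{L_2}
\le\sqrt2\,\Psi(r,q)+CL_r(\eta+r\Gamma).
\]
Finally, let $X'':=q'+\sqrt s\,\xi$. By Pinsker's inequality and \eqref{eq:near}
with $s'=0$, we can couple $X'$ and $X''$ given $q'$ so that
$\mathbb P(X'\ne X'')\le Cr\Gamma$. Both vectors are within $Cr\Gamma$ of $q'$ in
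$L_2$. Since $\nabla f$ is $1$-Lipschitz, $\|\nabla g\|\le\sqrt d$ and
$\Gamma\ge1$,
\[
\|\nabla V(X'')-\nabla V(X')\|_{L_2}\le Cr\Gamma+2\sqrt d\,(Cr\Gamma)^{1/2}
\le C\sqrt{rd}\;\Gamma .
\]
Adding the last three estimates proves (iii). \hfill$\qed$

\end{document}
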